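# A Short Proof of Keener's Formula for Simple Arms

Claude

*Autonomous unpublished manuscript*

*Abstract.* Keener's formula for the Gittins index of a discounted bandit arm with two possible observation laws is derived from the definition of the index. The two laws are arbitrary. The proof uses the minimum of the log likelihood ratio up to a geometric time: the depth of this minimum identifies the best stopping rule, and its location gives the value of that rule.

## 1. Introduction

The Gittins index reduces a discounted bandit problem with independent arms to stopping problems for the separate arms, but these can seldom be solved explicitly. Keener [9, Theorem 2] found the index of every *simple* arm, that is, an arm whose observations are i.i.d. from one of two given laws, the choice between them being unknown. His proof starts from a lemma of Lorden [11] on an undiscounted sequential testing problem. He transfers that lemma to the discounted problem by adding mass at infinity to the laws of the log likelihood ratio and invoking uniqueness for the dynamic programming equations.

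This note proves Keener's theorem in full, including laws with singular parts, from two short computations. In Lemma 1, a single pathwise inequality shows that the first ladder time is the best stopping rule. In Lemma 2, the mean location of a minimum, computed in two ways, gives the generating function of that time. No result from optimal stopping or fluctuation theory is assumed.

The closest alternative method I know is the one used for arms driven by Lévy processes by Kaspi and Mandelbaum [8] and by Noba, Pérez, Yamazaki and Zhang [13]. In [13, Sections 2 and 3], optimal stopping theory and monotonicity of the index single out a ladder time, and a Wiener–Hopf factorization then evaluates the index. The proof below needs neither step. It uses no dynamic programming equation, no prior knowledge that an optimal rule exists, and no duality or factorization.

Several of its ideas are borrowed. Solving a stopping problem through the extremum of a random walk goes back to Darling, Liggett and Taylor [2]; see also Mordecki [12], and Lin and Yao [10, Remark 2.4] for restarting the extremum at a ladder time. Extrema up to a geometric time were used by Greenwood and Pitman [6], and Keener himself noted that a random revelation of the parameter can stand in for discounting. The identity in Lemma 2 is Sparre Andersen's ([14]; see [3, Section XII.7]), and formula (5) also follows from his work. The direct proof of (5) given here adapts Dyson's argument for the mean of the maximum, which appears in Kac [7]. What this note contributes is the combination of these ideas into a short, complete proof. For arms of two types in continuous time, see Cohen and Solan [1].

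The model is the following. A simple arm has an unobserved type $\theta\in\{0,1\}$, equal to 1 with prior probability $\pi$. Its observations are i.i.d. with law $P$ if $\theta=0$ and law $Q$ if $\theta=1$. One arm is played at each stage $n=0,1,\dots$, chosen on the basis of the earlier observations, and a play at stage $n$ earns $\beta^n r_\theta$. The discount factor $\beta\in(0,1)$ is common to all arms, while $\pi,P,Q$ and the real numbers $r_0,r_1$ may vary from arm to arm. The next theorem explains why the index matters; it is not used in any proof.

**Theorem 1** (Gittins and Jones [5]; see also [4]). *With finitely many independent simple arms, the expected total reward is maximized by always playing an arm whose index, evaluated at its current posterior probability, is largest.*

## 2. The Stopping Problem for a Simple Arm

Fix one arm, with observations $X_1,X_2,\dots$, and let $\mathscr F_n=\sigma(X_1,\dots,X_n)$, with $\mathscr F_0$ trivial. Stopping times refer to this filtration and may be infinite, with $\beta^\infty=0$. The index is defined by

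$$G(\pi)=(1-\beta)\inf\{\Lambda: V(\pi,\beta,\Lambda)=\Lambda\},\qquad 
V(\pi,\beta,\Lambda)=\sup_\tau E\Big\{\Lambda\beta^\tau+\sum_{n=0}^{\tau-1}\beta^n r_\theta\Big\}.$$

Write $P_i$ and $E_i$ for probability and expectation when $\theta=i$. Let $p,q$ be the densities of $P,Q$ with respect to $P+Q$, and put

$$Y_n=\log\frac{p(X_n)}{q(X_n)},\qquad S_0=0,\qquad S_n=Y_1+\dots+Y_n .$$

Almost surely the steps lie in $(-\infty,\infty]$ under $P_0$ and in $[-\infty,\infty)$ under $P_1$, so the sums are well defined. Writing out the densities gives

$$E_1[e^{S_n};A]=P_0(A\cap\{S_n<\infty\}),\qquad A\in\mathscr F_n. \tag{1}$$

The first ladder time and Keener's constant are

$$T=\inf\{n\ge1:S_n\le0\},\qquad 
L(\beta)=\exp\Big(-\sum_{n=1}^\infty\frac{\beta^n}{n}\{P_0(S_n\le0)+P_1(S_n>0)\}\Big).$$

Let $N$ be independent of the type and the observations, with $P_i(N\ge n)=\beta^n$ for $n\geq 0$. For a stopping time $\tau$ define

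$$a_i(\tau)=1-E_i\beta^\tau=P_i(\tau>N).$$

Both lemmas restart the walk at a stopping time. On $\{\tau\le N\}$, a prime on a function of $(N,Y_1,Y_2,\dots)$ denotes the same function of $(N-\tau,Y_{\tau+1},Y_{\tau+2},\dots)$. Under $P_i$ the steps are i.i.d. and $N$ is memoryless. Hence, given $\{\tau=n\le N\}$ and $X_1,\dots,X_n$, a primed variable has the unconditional law of the unprimed one.

**Lemma 1.** *Let $M=\min_{0\le n\le N}S_n$ and $\lambda=E_1e^M$. Then $a_1(\tau)\ge\lambda\, a_0(\tau)$ for every stopping time $\tau$, with equality for $\tau=T$.*

*Proof.* We always have $M\le0$, and $M\le S_\tau+M'$ when $\tau\le N$. Thus

$$e^M\le I\{\tau>N\}+e^{S_\tau}e^{M'}I\{\tau\le N\}. \tag{2}$$

Applying (1) to $A=\{\tau=n\}$, multiplying by $\beta^n$ and summing over $n$ gives

$$E_1[e^{S_\tau};\tau\le N]=P_0(\tau\le N,\ S_\tau<\infty)\le 1-a_0(\tau). \tag{3}$$

Taking $E_1$ in (2) therefore yields $\lambda\le a_1(\tau)+\lambda(1-a_0(\tau))$, which is the asserted inequality. For $\tau=T$, both (2) and (3) are equalities, because $S_n\ge0$ for $n<T$ and $S_T\le 0$ when $T$ is finite. ∎

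**Lemma 2.** *For $i=0,1$,*

$$a_i(T)=\exp\Big(-\sum_{n=1}^\infty\frac{\beta^n}{n}P_i(S_n\le0)\Big). \tag{4}$$

*Proof.* Consider first any walk with i.i.d. finite steps. Let $J_n$ be the last index at which $S_0,\dots,S_n$ attains its minimum. For $n\geq1$, let $J^*_{n-1}$ be $J_{n-1}$ computed from the steps $Y_2,\dots,Y_n$. If $S_n>0$ then $J_n\neq n$, and if $S_n\le0$ then $J_n\ne0$. So

$$J_n=J_{n-1}\,I\{S_n>0\}+(1+J^*_{n-1})\,I\{S_n\le0\}.$$

Moving the first of the $n$ steps to the end changes neither their joint law nor their sum, so $(J^*_{n-1},S_n)$ has the same law as $(J_{n-1},S_n)$. Consequently

$$E_iJ_n=E_iJ_{n-1}+P_i(S_n\le0). \tag{5}$$

Since $J_0=0$ and $P_i(N\ge n)=\beta^n$, the variable $J=J_N$ has the finite mean

$$E_iJ=\sum_{n=1}^\infty\beta^nP_i(S_n\le0). \tag{6}$$

On the other hand, $J=0$ when $T>N$, and $J=T+J'$ when $T\le N$. With $f(\beta)=E_i\beta^T$, this gives

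$$E_iJ=E_i[T;T\le N]+P_i(T\le N)\,E_iJ=\beta\frac{df}{d\beta}+f\,E_iJ. \tag{7}$$

By (6) and (7),

$$-\frac{d}{d\beta}\log(1-f)=\sum_{n=1}^\infty\beta^{n-1}P_i(S_n\le0),\qquad 0<\beta<1.$$

Integrating from $0$, where $f$ vanishes, proves (4).

If infinite steps occur, they all have the same sign under $P_i$. Replace $\pm\infty$ by $\pm m$ and let $m\to\infty$. Almost surely each indicator $I\{S_n\le0\}$ eventually takes its original value, so $\beta^T$ converges to its original value. Both sides of (4) pass to the limit by dominated convergence. ∎

Keener's formula now follows from the definition of the index.

**Theorem 2** (Keener [9]). *Let $P$ and $Q$ be arbitrary, $0<\beta<1$, $0\le\pi\le1$ and $r_0\ge r_1$. Then*

$$G(\pi)=\frac{r_1\pi(1-\beta)+r_0(1-\pi)L(\beta)}{\pi(1-\beta)+(1-\pi)L(\beta)}.$$

*Proof.* Put $g=(1-\beta)\Lambda$. Summing the geometric series in the definition of $V$ shows that the rule $\tau$ has expected payoff

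$$\Lambda+\frac{\pi a_1(\tau)(r_1-g)+(1-\pi)a_0(\tau)(r_0-g)}{1-\beta}.$$

The rule $\tau=0$ pays $\Lambda$. Every other rule has $\tau\ge1$, and hence $a_i(\tau)>0$. So $V(\pi,\beta,\Lambda)=\Lambda$ exactly when

$$g\ge\frac{r_1\pi a_1(\tau)+r_0(1-\pi)a_0(\tau)}{\pi a_1(\tau)+(1-\pi)a_0(\tau)}\qquad\text{for all }\tau\ge1 .$$

Because $r_0\ge r_1$, this weighted average is a nonincreasing function of $a_1(\tau)/a_0(\tau)$. By Lemma 1 the least value of that ratio is $\lambda$, attained at $T$. Thus

$$G(\pi)=\frac{r_1\pi\lambda+r_0(1-\pi)}{\pi\lambda+1-\pi}. \tag{8}$$

Finally, by Lemma 2,

$$\lambda=\frac{a_1(T)}{a_0(T)}=\exp\Big(-\sum_{n=1}^\infty\frac{\beta^n}{n}\{1-P_1(S_n>0)-P_0(S_n\le0)\}\Big)=\frac{1-\beta}{L(\beta)}.$$

Substituting this in (8) completes the proof. ∎

The case $r_0<r_1$ is covered by exchanging the names of the two types. Formula (8) says that the index is the expected immediate reward after the odds on the worse type have been multiplied by $\lambda$. This factor is the mean, under that type, of the smallest likelihood ratio seen up to time $N$. The two extreme cases noted by Keener can therefore be read off without the series. If $P=Q$, then $M=0$ and $\lambda=1$, so the index is the expected immediate reward. If $P$ and $Q$ are mutually singular, then $e^M=I\{N=0\}$ under $P_1$, and $\lambda=1-\beta$.
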